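# Return Probabilities Suffice for Biconnectivity in Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers (GTs) can detect cut vertices and bridges when their attention is given pairwise distances. The random-walk structural encoding (RWSE) gives each node only its own return probabilities, and it trails its pairwise counterpart on bridge detection in the experiments of Stoll, Müller, and Morris. We ask whether a lack of expressivity forces this gap, and show that it does not. On graphs with at most $n$ nodes, color refinement initialized with $2n$-step RWSE identifies all cut vertices and bridges and determines the block tree. Yet it simulates neither shortest-path nor resistance-distance refinement. A linear walk length is necessary. With $k$ steps, two layers already compute the length of the shortest cycle through a node, or through an edge token, whenever this length is at most $k$. Finally, marking one node yields separation pairs, which strengthens a result of Kiefer and Neuen.

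## 1 Introduction

Cut vertices and bridges are a standard test of expressivity for graph models. They can be found in linear time, but the Weisfeiler–Leman algorithm (1-WL) misses them, as do many of its extensions. Zhang et al. (2023a) traced this failure to missing distance information and introduced the Generalized-Distance WL (GD-WL) as a remedy. Stoll et al. (2025) built the Generalized-Distance Transformer (GDT), which simulates the GD-WL with standard attention. Its expressivity is thus governed by the positional embedding (PE).

Their comparison of PEs leaves one observation unexplained. RWSE (Dwivedi et al., 2022) keeps only the diagonals of the powers of the random-walk matrix, whereas RRWP (Ma et al., 2023) keeps all entries. RWSE on its own cannot even distinguish all trees. Nevertheless, on the Bridges task it raises the F1 score from 55.36 without a PE to 87.34, against 99.21 for RRWP. Do return probabilities merely correlate with bridges, or do they determine them?

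**Present work.** We show that, combined with message passing, they determine the whole biconnectivity structure. Specifically, the GDT with RWSE

1. identifies cut vertices, bridges, and block trees on all graphs, with a walk length that is optimal up to a constant factor;
2. finds the length of the shortest cycle through a node or edge token in two layers, up to the walk length; and
3. identifies separation pairs once one node is marked.

*Biconnectivity therefore needs no pairwise distances: a standard absolute PE is enough.*

**Related work.** The closest work is Zhang et al. (2023a). They solve edge-biconnectivity with shortest-path distances, vertex-biconnectivity with resistance distances, and both with a subgraph network. They also show that counting substructures of bounded size fails. Later guarantees for spectral and walk encodings likewise use information on all node pairs (Zhang et al., 2024; Black et al., 2024). Black et al. convert relative PEs into absolute ones by a network acting on pairs, which says nothing about RWSE. Kiefer and Neuen (2019) show that 2-FWL detects separation pairs.

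For diagonal encodings, upper bounds and separations appear in Arvind et al. (2023), Bao et al. (2024), and Bechler-Speicher et al. (2026). Marey and Laclau (2026) supply shortest-cycle lengths as an explicit edge feature. Tien and Stevens (2026) express return probabilities of edge tokens through walks between the endpoints, for a different token graph.

We use the standard description of cospectral nodes by eigenprojections (Godsil and Smith, 2017). Comparing the branches at a node by their Perron values follows an idea of Kirkland et al. (1996). The square root in our cycle test comes from Cvetković's necessary condition for a bridge (see Cvetković et al., 1997).

## 2 Biconnectivity from return probabilities

We first fix the refinement procedure and the target, and then state the main result.

### 2.1 Color refinement with RWSE

Graphs are finite, simple, and undirected. Let $A$ and $D$ be the adjacency and degree matrices. The return probabilities of a node $v$ are $r_j(v) := ((D^{-1}A)^j)_{vv}$, where isolated nodes have zero rows in $D^{-1}A$. For a walk length $k$, define

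$$
\chi_k^0(v) := (r_0(v),\dots,r_k(v)),\qquad
\chi_k^{t+1}(v) := \mathsf{hash}\big(\chi_k^t(v),\{\!\!\{\chi_k^t(w): w\in N(v)\}\!\!\}\big).
$$

The function $\mathsf{hash}$ is injective and shared across graphs. Node labels, if present, are appended to the initial colors. We call this procedure *RWSE-WL*.

On graphs of bounded size, the GDT with RWSE can perform one round per layer, using only adjacency as its attention bias (Stoll et al., 2025, Theorem 1). Appendix A includes a short argument. We therefore state our results in terms of colors.

### 2.2 Defining the block tree

A *block* is a maximal connected subgraph with at least one edge and no cut vertex of its own. The *block forest* of $G$ has a vertex for each node and each block, and joins each node to the blocks containing it. The *block tree* $T(G,v)$ is the component of $v$ in this forest, rooted at $v$.

Cut vertices are the nodes in at least two blocks, and bridges are the blocks with two nodes. The block forest thus determines both the block cut-vertex tree and the block cut-edge tree of Zhang et al. (2023a).

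### 2.3 The expressive power of RWSE

**Theorem 1.** *Let $G$ and $H$ have at most $n$ nodes each, let $k,t\ge 2n$, and write $\chi:=\chi_k^t$.*

1. *If $v\in V(G)$ and $v'\in V(H)$ have the same color, then $T(G,v)$ and $T(H,v')$ are isomorphic by a map preserving the root and all node colors. In particular, $v$ is a cut vertex if and only if $v'$ is.*
2. *If $uv\in E(G)$ and $u'v'\in E(H)$ satisfy $\chi(u)=\chi(u')$ and $\chi(v)=\chi(v')$, then $uv$ is a bridge if and only if $u'v'$ is.*
3. *If $G$ and $H$ have the same multiset of colors, then their block forests are isomorphic.*

The proof is in Appendix B. It applies equally to closed-walk counts and to the diagonals of Laplacian powers.

The obstacle is that 1-WL cannot tell a set $S$ attached to one node $c$ from a set $S'$ attached to several nodes of the color of $c$. Return probabilities fix the length of each node's projection onto each eigenspace. For eigenvalues above the Perron value of $S'$, the projection of a node in $S'$ is a positive combination of the projections of the attachment nodes. Comparison with $S$ forces equality in the triangle inequality, so the attachment nodes have the same projections there. An identity balancing the two sides of the Perron value transfers this equality to the rest of the spectrum. The attachment nodes then agree on every eigenspace, so there is only one.

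> **Insight 1:** Return probabilities and message passing determine the block tree.

## 3 Depth, walk length, and node marking

We now examine which resources are needed and what one marked node adds. Proofs are in Appendix C.

**Short walks and shallow models.** Let $\operatorname{gir}(v)$ and $\operatorname{gir}(e)$ be the length of the shortest cycle through a node $v$ or an edge $e$, or $\infty$ if there is none. The Cycles and Bridges tasks of Stoll et al. ask whether these numbers are finite.

For edge tasks, the GDT runs on a token graph $G'$, and RWSE is computed on $G'$. The tokens are the sets $\{v\}$ for nodes and $\{u,v\}$ for edges, labeled by their type. Distinct tokens are adjacent if they intersect. The next result holds with or without a loop at every token.

**Theorem 2.** *For every $k\ge2$, on graphs of any size:*

1. *the color $\chi_k^2(v)$ in $G$ determines $\min\{\operatorname{gir}(v),k+1\}$;*
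2. *the color $\chi_k^2(e)$ of an edge token in $G'$ determines $\min\{\operatorname{gir}(e),k+1\}$.*

*In neither statement can $k+1$ be replaced by $k+2$, for any number of rounds.*

Stoll et al. use 16 RWSE coordinates on Bridges, which corresponds to $k=15$ in our indexing. Two layers can therefore classify correctly every bridge and every edge on a cycle of length at most 15. Errors on these edges are not caused by the encoding.

> **Insight 2:** With $n$ walk steps, two GDT layers suffice for Cycles and, with edge tokens, for Bridges.

**RWSE and pairwise distances.** Theorem 1 needs both message passing and long walks. It also does not follow from the known results for distances.

**Proposition 3.**

1. *A cut vertex and a node of a 2-connected graph can have the same return probabilities at all times.*
2. *For every even $n\ge6$, there are connected $n$-node graphs, one with a bridge and one 2-connected, that RWSE-WL does not distinguish for any $k<n/2$.*
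3. *There are two graphs that RWSE-WL does not distinguish for any $k$, but that the GD-WL distinguishes with shortest-path distance, with resistance distance, and with RRWP.*

**RWSE and node marking.** A *separation pair* of a 2-connected graph is a pair of nodes whose removal disconnects it.

**Corollary 4.** *Let $G$ and $H$ be 2-connected with at most $n$ nodes each. Give $a\in V(G)$ and $a'\in V(H)$ a special label, and let $k,t\ge2n$. If $b\in V(G-a)$ and $b'\in V(H-a')$ receive the same color, then $T(G-a,b)\cong T(H-a',b')$. In particular, $\{a,b\}$ is a separation pair if and only if $\{a',b'\}$ is.*

Kiefer and Neuen (2019) obtain the last conclusion from equal 2-FWL colors of $(a,b)$ and $(a',b')$, by a long combinatorial analysis. Our hypothesis is weaker. The colors in Corollary 4 are determined by the subgraph test PSWL, which is strictly less expressive than 2-FWL (Zhang et al., 2023b). Indeed, PSWL refines each marked copy of the graph along edges and lets each node read its color in its own copy. That color determines its return probabilities.

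> **Insight 3:** One marked node lifts RWSE from cut vertices to separation pairs.

## 4 Limitations

Our results concern expressivity in exact arithmetic. The network weights depend on a bound on the graph size, so nothing follows about training or size generalization. We also claim no saving in the time needed to compute the PE. We do not know whether constant depth suffices for cut vertices, or whether RWSE-WL decides 3-connectivity without marking.

## 5 Conclusion

With walks of linear length, RWSE gives the GDT every biconnectivity guarantee that Zhang et al. (2023a) obtained from pairwise distances, although it does not recover those distances. Its weakness as a stand-alone invariant is thus a poor guide to its power inside a model that also sees the edges.

## A Background

**Basic notation.** For a node set $S$ of a colored graph $X$, let $N(S)$ be the set of nodes outside $S$ with a neighbor in $S$. Let $h(S)$ be the histogram of colors in $S$. We write $M[S]$ and $M[S,T]$ for submatrices, $e_v$ for standard basis vectors, and $X_v$ for the node set of the component of $v$.

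**Branches.** A *branch* at $v$ is a component of $X[X_v\setminus\{v\}]$. For a block $B\ni v$, let $S(v,B)$ be the branch containing $B-v$. We use two standard facts. First, $N(v)\cap B=N(v)\cap S(v,B)$. Second, the sets $X_v\setminus S(u,B)$, for $u\in B$, partition $X_v$.

**Perron–Frobenius theory.** An irreducible real matrix $Z$ with nonnegative off-diagonal entries has a positive eigenvector. Here $1\times1$ matrices count as irreducible. If $Z$ is also symmetric, then:

- the eigenvalue $\theta$ of any positive eigenvector is the largest eigenvalue and is simple;
- $(\lambda I-Z)^{-1}$ is entrywise positive for $\lambda>\theta$;
- every proper principal submatrix has largest eigenvalue less than $\theta$.

**Equitable colorings.** A coloring is *equitable* if the color of a node determines the histogram of its neighbors. In an equitably colored forest, vertices of equal color are roots of isomorphic colored trees, as one sees by matching children level by level.

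**Lemma 5 (folklore).** *If two components $S,S'$ of an equitably colored graph share a color, then $h(S')=\rho\,h(S)$ for some $\rho>0$.*

*Proof.* Following paths from the shared color shows that $S$ and $S'$ contain the same colors. Let $n_{ij}$ be the number of neighbors of color $j$ of a node of color $i$. Both histograms satisfy $h_in_{ij}=h_jn_{ji}$. By connectivity, these equations fix a histogram up to scale. ∎

**The GDT and RWSE-WL.** As in the analysis of Stoll et al., we omit layer normalization. For fixed $n,k,t$, only finitely many colors occur. Encode them as one-hot vectors, with a separate coordinate for the `[cls]` token. Set the query and key weights to zero and use two heads. The first has bias $\ln2$ on the edges of the graph and $0$ elsewhere. The second has bias $0$.

At a node $v$, divide coordinate $i$ of each head's output by its `[cls]` coordinate. The difference of the two ratios is the number of neighbors of $v$ with color $i$. The residual connection retains the color of $v$. Hence the input to the MLP determines the next color, and a wide enough MLP interpolates this map on its finite domain.

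Conversely, suppose two graphs have equal histograms of stable colors. By induction on the layers, every GDT with RWSE and adjacency bias gives equally colored nodes equal states.

## B Proving that RWSE determines the block tree

**Stating the main result.** We work with a general symmetric matrix.

**Definition 6.** Let $X$ be a graph, $\chi$ a coloring, and $M$ a real symmetric matrix indexed by $V(X)$. The triple $(X,M,\chi)$ is *admissible* if:

- **(A1)** $\chi$ is equitable;
- **(A2)** for each edge $uv$, the entry $M_{uv}$ is positive and depends only on $(\chi(u),\chi(v))$, and all other off-diagonal entries vanish;
- **(A3)** for each $j\ge0$, the entry $(M^j)_{vv}$ depends only on $\chi(v)$.

**Theorem 7.** *Let $(X,M,\chi)$ be admissible. Then $\chi(v)$ determines the rooted, colored tree $T(X,v)$ up to isomorphism. The colors of the endpoints of an edge determine whether it is a bridge.*

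Fix an admissible triple. Let $E_\lambda$ be the orthogonal projection onto $\ker(M-\lambda I)$, which is zero unless $\lambda$ is an eigenvalue. Each $E_\lambda$ is a polynomial in $M$. By (A3), $\|E_\lambda e_v\|^2=(E_\lambda)_{vv}$ depends only on $\chi(v)$.

**Balancing the spectrum.** The first lemma does not use colors.

**Lemma 8.** *Let $X[S]$ be connected. Let $g$ be a positive eigenvector of $M[S]$, extended by zero, with eigenvalue $\theta$. Then $p:=(M-\theta I)g$ is nonnegative with support $N(S)$, satisfies $E_\theta p=0$, and*

$$
\sum_{\lambda>\theta}\frac{\|E_\lambda p\|^2}{\lambda-\theta}
=\sum_{\lambda<\theta}\frac{\|E_\lambda p\|^2}{\theta-\lambda},\tag{1}
$$

$$
\|E_\theta g\|^2=\|g\|^2-\sum_{\lambda\ne\theta}\frac{\|E_\lambda p\|^2}{(\lambda-\theta)^2}.\tag{2}
$$

*Proof.* The vector $p$ vanishes on $S$, and $p_b=\sum_{s\in S}M_{bs}g_s$ for $b\notin S$. This gives its sign and support, and shows that $\langle g,p\rangle=0$. Moreover, $E_\lambda p=(\lambda-\theta)E_\lambda g$. Expanding $\langle g,p\rangle$ and $\|g\|^2$ over the eigenspaces gives (1) and (2). ∎

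**Recognizing a single attachment node.** The next lemma is the core of the proof. It uses strict convexity in the following form. A convex combination, with positive coefficients, of vectors of norm $\alpha$ has norm at most $\alpha$. Equality holds only if all the vectors are equal.

**Lemma 9.** *Let $U$ be a union of color classes, and let $S,S'$ be components of $X[U]$ that share a color. If $|N(S)|\le1$, then $|N(S')|=|N(S)|$ and $h(S')=h(S)$.*

*Proof.* The coloring is equitable on $X[U]$, so $h(S')=\rho\,h(S)$ by Lemma 5. Let $\Gamma$ be the common set of colors. Fix $s\in S$ and $s'\in S'$ of equal color.

For a node $v$ of color $i$, put $\mu_{ij}:=\sum_{w:\chi(w)=j}M_{vw}$. By admissibility, this does not depend on $v$. Both $M[S]$ and $M[S']$ act on vectors that are constant on color classes through the irreducible matrix $\bar M:=(\mu_{ij})_{i,j\in\Gamma}$. In either set, the total weight from a node of color $i$ to nodes outside the set is $\beta_i:=\sum_{j\notin\Gamma}\mu_{ij}$.

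Let $\gamma$ be a positive eigenvector of $\bar M$, with eigenvalue $\theta$. It lifts to positive eigenvectors $g$ of $M[S]$ and $g'$ of $M[S']$, so $\theta$ is the largest eigenvalue of both. Define $p$ and $p'$ as in Lemma 8. Since $\mathbf1^\top p=\sum_ih(S)_i\gamma_i\beta_i$, and likewise for $p'$, we have

$$
\|g'\|^2=\rho\|g\|^2,\qquad \mathbf1^\top p'=\rho\,\mathbf1^\top p.
$$

If $N(S)$ is empty, then $p=p'=0$ and $N(S')$ is empty, and we go directly to Step 3.

Otherwise let $N(S)=\{c\}$, and scale $\gamma$ so that $p=e_c$. Then $p'/\rho$ is a convex combination of the vectors $e_b$, $b\in N(S')$, with positive coefficients. By equitability, every such $b$ has color $\chi(c)$. Hence $\|E_\lambda e_b\|=\|E_\lambda e_c\|=:\alpha_\lambda$.

*Step 1: eigenvalues above $\theta$.* Let $\lambda>\theta$, and put

$$
F:=(\lambda I-M[S'])^{-1}M[S',N(S')].
$$

All entries of $F$ are positive. Solving the equations $E_\lambda Me_w=\lambda E_\lambda e_w$, for $w\in S'$, gives

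$$
E_\lambda e_{s'}=\sum_{b\in N(S')}F_{s'b}\,E_\lambda e_b.
$$

The coefficients sum to $f:=((\lambda I-\bar M)^{-1}\beta)_{\chi(s')}$. The same computation in $S$ gives $E_\lambda e_s=fE_\lambda e_c$. Since $s$ and $s'$ have equal colors, $\|E_\lambda e_{s'}\|=f\alpha_\lambda$. By strict convexity, the vectors $E_\lambda e_b$ are equal for all $b\in N(S')$. In particular, $\|E_\lambda p'/\rho\|=\alpha_\lambda$.

*Step 2: the remaining eigenvalues.* Apply (1) to $e_c$ and to $p'/\rho$. By Step 1 the left sides agree, so

$$
\sum_{\lambda<\theta}\frac{\alpha_\lambda^2-\|E_\lambda p'/\rho\|^2}{\theta-\lambda}=0.
$$

Each term is nonnegative by convexity, so each is zero. By strict convexity, the vectors $E_\lambda e_b$ are also equal for each $\lambda<\theta$. For $\lambda=\theta$ they all vanish, because $\alpha_\theta=\|E_\theta p\|=0$.

Thus $e_b=\sum_\lambda E_\lambda e_b$ is the same for all $b\in N(S')$. It follows that $N(S')$ is a single node $c'$ and that $p'=\rho e_{c'}$.

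*Step 3: the sizes agree.* Let $\kappa$ be the sum in (2) for $p$. The corresponding sum for $p'$ is $\rho^2\kappa$.

Every $x\in\ker(M-\theta I)$ vanishes on $N(S)$. Its restriction to $S$ therefore lies in $\ker(M[S]-\theta I)$, which is spanned by $g$. So $x_s=g_s\langle x,g\rangle/\|g\|^2$ for all such $x$, that is, $E_\theta e_s=g_sE_\theta g/\|g\|^2$. The same holds in $S'$, and $g'_{s'}=g_s$. Equation (2) now yields

$$
\|E_\theta e_s\|^2=g_s^2\left(\frac1{\|g\|^2}-\frac{\kappa}{\|g\|^4}\right),\qquad
\|E_\theta e_{s'}\|^2=g_s^2\left(\frac1{\rho\|g\|^2}-\frac{\kappa}{\|g\|^4}\right).
$$

The left sides are equal, so $\rho=1$. ∎

Taking $U=V(X)$ shows that $\chi(v)$ determines $|X_v|$.

**From attachment nodes to branches.** Call a branch at $c$ *pure* if it contains no node of color $\chi(c)$. Lemma 9 applies to pure branches, so we first show that nearly all branches are pure.

**Lemma 10.** *At most one branch at any node is not pure.*

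*Proof.* For a non-isolated node $c$, let $\theta(c)$ be the largest eigenvalue of $M[X_c\setminus\{c\}]$, attained on a branch $S_0$. By Cramer's rule,

$$
\sum_\lambda\frac{\|E_\lambda e_c\|^2}{x-\lambda}
=\frac{\det(xI-M[X_c\setminus\{c\}])}{\det(xI-M[X_c])}.
$$

This rational function has no real zero above $\theta(c)$. Apply Lemma 8 to $S_0$, where $p$ is a positive multiple of $e_c$. It shows that the function has no pole at $\theta(c)$ and vanishes there. So $\theta(c)$ is its largest real zero, and is therefore determined by $\chi(c)$.

Let $s$ lie in another branch at $c$. The set $S_0\cup\{c\}$ is connected, avoids $s$, and properly contains $S_0$. By Perron–Frobenius theory, $\theta(s)>\theta(c)$. Hence $\chi(s)\ne\chi(c)$. ∎

**Lemma 11.** *Let $cs$ be an edge and let $S$ be the branch at $c$ containing $s$. Then $(\chi(c),\chi(s))$ determines $|S|$ and $h(N(c)\cap S)$.*

*Proof.* Let $c's'$ be an edge with the same pair of colors, and let $S'$ be the corresponding branch. Let $U$ be the set of nodes whose color differs from $\chi(c)$.

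Suppose $S$ is pure. Then $S$ is a component of $X[U]$ with $N(S)=\{c\}$. By Lemma 9, the component of $s'$ in $X[U]$ has histogram $h(S)$ and a single outside neighbor, which must be $c'$. This component is therefore $S'$, and $S'$ is pure. A node of $S$ is adjacent to $c$ exactly when it has a neighbor of color $\chi(c)$, and likewise in $S'$. This condition depends only on the node's color, so $h(N(c)\cap S)=h(N(c')\cap S')$. The case where $S'$ is pure is symmetric.

In particular, whether a neighbor of $c$ or $c'$ lies in a pure branch depends only on its color. Suppose now that neither $S$ nor $S'$ is pure. By Lemma 10, $N(c)\cap S$ consists of all neighbors of $c$ outside the pure branches, and likewise at $c'$. These two sets have equal histograms by equitability. Finally, writing $S_w$ for the branch at $c$ containing $w$,

$$
|S|=|X_c|-1-\sum_{w\in N(c):\,S_w\text{ pure}}\frac{|S_w|}{|N(c)\cap S_w|}.
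$$

By the pure case and equitability, the right side is the same at $c'$. ∎

**Proof of Theorem 7.** In the notation of Lemma 11, the edge $cs$ is a bridge exactly when $|N(c)\cap S|=1$. This proves the second claim.

For the first claim, let $Y$ be the disjoint union of all blocks. Its nodes are the pairs $(v,B)$ with $v\in B$. Color them by

$$
\psi(v,B):=\big(\chi(v),\ h(N(v)\cap B),\ |X_v|-|S(v,B)|\big).
$$

By Lemma 11, there is a function $\Psi$ with $\psi(v,B)=\Psi(\chi(v),\chi(u))$ for every edge $vu$ of $B$. The neighbors of $(v,B)$ thus have the colors $\Psi(j,\chi(v))$, where $j$ runs through $h(N(v)\cap B)$ with multiplicity. So $\psi$ is equitable on $Y$.

By Lemma 5, two blocks sharing a $\psi$-color have proportional $\psi$-histograms. In each block, the third coordinates sum to the size of the surrounding component of $X$. These two sizes are equal, so the histograms are equal. Hence the colors of the endpoints of an edge $vu$ determine the $\chi$-histogram $h(B_{vu})$ of its block $B_{vu}$.

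Now color the block forest, using $\chi(v)$ for nodes and $h(B)$ for blocks. The color of a block lists the colors of its neighbors. The number of blocks of color $\eta$ containing a node $v$ is

$$
\sum_{u\in N(v):\,h(B_{vu})=\eta}\frac1{|N(v)\cap B_{vu}|},
$$

which depends only on $\chi(v)$. The coloring of the forest is therefore equitable, and nodes of equal color are roots of isomorphic colored trees. ∎

**Proof of Theorem 1.** Let $X$ be the disjoint union of $G$ and $H$. Let $M:=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes, so that $(M^j)_{vv}=r_j(v)$.

Since $X$ has at most $2n$ nodes, refinement is stable after $2n$ rounds, which gives (A1). Equitable colors determine degrees, which gives (A2). By the Cayley–Hamilton theorem, every power of $M$ is a linear combination of $M^0,\dots,M^{2n-1}$, which gives (A3). Parts 1 and 2 now follow from Theorem 7.

For part 3, each color occurs in only one isomorphism type of colored block tree. The number of nodes of that color therefore determines the number of trees of that type. ∎

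The variants for closed-walk counts and Laplacian powers follow by taking $M=A$ and $M=A-D$.

## C Proofs of Section 3

We work with formal power series in $z$. The *order* of a series is the exponent of its first nonzero term, and the zero series has order $\infty$.

**Lemma 12.** *Let $L$ be a symmetric matrix over $\mathbb R[[z]]$ indexed by $V(G)$. Suppose that its diagonal entries have positive constant terms, that $-L_{uv}$ has order one and a positive leading coefficient for every edge $uv$, and that all other entries vanish. Put $K:=L^{-1}$. Then, for every edge $uv$,*

$$
\Delta_{uv}:=K_{uv}+L_{uv}\,(K_{uu}K_{vv}-K_{uv}^2)
$$

*has order $\operatorname{gir}(uv)-1$. If it is nonzero, its leading coefficient is positive.*

*Proof.* Let $Z:=V(G)\setminus\{u,v\}$ and $\delta:=K_{uu}K_{vv}-K_{uv}^2$. The constant term of $\delta$ is positive. The inverse of $K[\{u,v\}]$ is the Schur complement of $L[Z]$ in $L$. Comparing off-diagonal entries gives

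$$
\Delta_{uv}=\delta\cdot L[u,Z]\,L[Z]^{-1}L[Z,v].
$$

Expand $L[Z]^{-1}$ as a geometric series around its diagonal. The matrix product becomes a sum over the walks from $u$ to $v$ of length at least two whose interior lies in $Z$. Each step $xy$ contributes a factor $-L_{xy}$, and each interior visit to $x$ contributes $1/L_{xx}$. A walk of length $\ell$ thus gives a series of order $\ell$ with positive leading coefficient. The shortest such walk has length $\operatorname{gir}(uv)-1$, and there is none if $uv$ is a bridge. ∎

**Proof of Theorem 2.** Isolated nodes are recognized after one round, so we discard them. After two rounds, a color determines the degree and initial color of the node, together with the multiset of these data over its neighbors.

*Nodes.* Take $L:=D-zA$. Then $K_{vv}=d_v^{-1}\sum_jr_j(v)z^j$, where $d_v$ is the degree. For an edge $uv$, let $\sigma_{uv}:=\sqrt{1+4z^2K_{uu}K_{vv}}$, with constant term $1$. Direct expansion gives

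$$
(1+2zK_{uv})^2-\sigma_{uv}^2=4z\Delta_{uv}.
$$

By Lemma 12, the series $1+2zK_{uv}-\sigma_{uv}$ has order $\operatorname{gir}(uv)$, with positive leading coefficient if it is nonzero. Sum over $u\in N(v)$ and use $d_vK_{vv}-z\sum_{u\in N(v)}K_{uv}=1$. It follows that

$$
d_v+2d_vK_{vv}-2-\sum_{u\in N(v)}\sqrt{1+4z^2K_{uu}K_{vv}}
$$

has order $\operatorname{gir}(v)$. This series involves only diagonal entries of $K$, so $\chi_k^2(v)$ determines it modulo $z^{k+1}$.

*Edges.* Let $A'$ and $D'$ be the adjacency and degree matrices of $G'$. Set $\varepsilon=1$ if tokens carry loops and $\varepsilon=0$ otherwise. Let $C$ be the node–token incidence matrix. Then

$$
D'-zA'=W-zC^\top C,\qquad W:=\operatorname{diag}(w_\tau),\qquad w_\tau:=d'_\tau+z(|\tau|-\varepsilon).
$$

The matrix $L:=I-zCW^{-1}C^\top$ satisfies the assumptions of Lemma 12, with $L_{uv}=-z/w_{\{u,v\}}$ on edges. By the Woodbury identity,

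$$
(D'-zA')^{-1}=W^{-1}+zW^{-1}C^\top KCW^{-1}.
$$

The diagonal entry of the left side at a token $\tau$ is $(d'_\tau)^{-1}\sum_jr_j(\tau)z^j$. The degree and initial color of $\tau$ therefore determine $(C^\top KC)_{\tau\tau}$ modulo $z^k$. This entry equals $K_{uu}$ for $\tau=\{u\}$, and $K_{uu}+K_{vv}+2K_{uv}$ for $\tau=\{u,v\}$.

The only node tokens adjacent to $e=\{u,v\}$ are $\{u\}$ and $\{v\}$. Hence $\chi_k^2(e)$ determines $\Delta_{uv}$ modulo $z^k$. By Lemma 12, it determines $\min\{\operatorname{gir}(e),k+1\}$.

*Optimality.* Take the disjoint union of cycles of lengths $k+1$ and $k+2$. No walk of length at most $k$ winds around a cycle, either in $G$ or in $G'$. The return probabilities up to time $k$ are therefore those for the infinite path. Thus the initial coloring is constant on $G$ and depends only on the token type on $G'$. Both colorings are equitable, so no round separates the cycles. ∎

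**Proof of Proposition 3.** *Part 1.* For $\ell\ge2$, take the midpoint of a path on $2\ell+1$ nodes and any node of a cycle on $2\ell$ nodes. In both graphs, the distance from the start performs the same reflecting walk on $\{0,\dots,\ell\}$.

*Part 2.* We use a classical pair. For $n=2\ell$, take two $\ell$-cycles joined by an edge, and a $2\ell$-cycle with a chord between opposite nodes. Color each node by its distance to the nearest node of degree three. This coloring is equitable on the union and has the same histogram on both graphs. Nodes of equal color thus have isomorphic rooted universal covers.

Both graphs have girth at least $\ell$, so closed walks of length less than $\ell$ lift to closed walks in these covers. For $k<\ell$, the initial colors are therefore constant on the classes of this equitable coloring. So are all later colors.

*Part 3.* Let $G$ be the 4-cube on the subsets of $\{1,2,3,4\}$. Obtain $H$ by complementing the adjacencies between singletons and pairs. This is the graph of Hoffman (1963). Both graphs are bipartite and 4-regular. Their adjacency matrices are conjugate under the orthogonal matrix that acts as $\frac12\mathbf1\mathbf1^\top-I$ on the four singletons and as the identity elsewhere (Godsil and McKay, 1982). So both have the eigenvalues $0,\pm2,\pm4$, with $\pm4$ simple.

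At any node $v$, the weights $\|E_\lambda e_v\|^2$ for $A$ are symmetric in $\lambda$ and equal $1/16$ at $\pm4$. They have total mass $1$ and second moment $4$. These conditions fix the weights, so all 32 nodes have the same color in every round.

In $H$, every other set of odd size shares a neighbor with $\{1\}$, so $\{1\}$ has eccentricity at most three. Every node of $G$ has eccentricity four. Hence shortest-path distance distinguishes the graphs.

In $H$, the nodes $\{1\}$ and $\{2,3,4\}$ have exactly three common neighbors. No pair in $G$ does, so RRWP distinguishes the graphs.

For the same pair $u,v$, put $y:=e_u-e_v$. Then $\|y\|^2=2$ and $y^\top A^2y=2$. The spectral weights of $y$ are symmetric and vanish at $\pm4$, so they are $1/4$ at each of $\pm2$ and $3/2$ at $0$. The resistance distance is

$$
y^\top(4I-A)^+y=\tfrac18+\tfrac1{24}+\tfrac38=\tfrac{13}{24}.
$$

The nonzero resistance distances of the 4-cube are $15/32$, $7/12$, $61/96$, and $2/3$. Hence resistance distance also distinguishes the graphs. ∎

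**Proof of Corollary 4.** Let $\chi$ be the stable coloring of the disjoint union of the marked graphs, and let $\hat M$ be its normalized adjacency matrix. The graphs share a color, so Lemma 5 gives $\chi(a)=\chi(a')$.

Delete the color class $\{a,a'\}$ to obtain a graph $X$ and a principal submatrix $M$ of $\hat M$. Conditions (A1) and (A2) are inherited. For (A3), put $\hat K:=(I-z\hat M)^{-1}$. For $v\in V(G-a)$, the Schur complement formula gives

$$
\big((I-zM)^{-1}\big)_{vv}=\hat K_{vv}-\frac{\hat K_{va}^2}{\hat K_{aa}}.
$$

The same holds in $H-a'$ with $a'$ in place of $a$.

As in the proof of Theorem 1, colors determine the diagonal entries of $\hat K$. The vector $e_a+e_{a'}$ is constant on color classes, and $\hat M$ preserves this property. Hence $\hat K(e_a+e_{a'})$ is constant on color classes. Its entry at $v$ is $\hat K_{va}$ in $G$ and $\hat K_{va'}$ in $H$.

The right side above therefore depends only on $\chi(v)$. So $(X,M,\chi)$ is admissible, and Theorem 7 applies. Finally, $\{a,b\}$ is a separation pair exactly when $b$ is a cut vertex of the connected graph $G-a$. ∎
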